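# One step from mean independence to independence: exact efficiency bounds for accelerated failure-time models with instruments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much precision is gained in a nonparametric accelerated failure-time model when the instrument is independent of the error rather than mean independent. Centorrino and Florens conjectured that one update of a mean-independence estimator collects the whole gain. We take a regression function in an $\ell^1$ Fourier ball of smoothness $s$, a smooth error density with exponential-type tails, and a degree of ill-posedness $a$. The answer depends on the target.

For the whole function, one thresholded scoring step attains the exact asymptotic minimax integrated squared error, with a constant given by the full Fisher information. This is proved for $s<a$, uncensored data, and designs near one that is diagonal in known bases.

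For a linear functional, we allow non-diagonal designs and censoring with a known survivor function bounded away from zero. If $a/s$ is not an integer, the local minimax variance is $V_{\lceil a/s\rceil}$, where $V_1\le V_2\le\cdots$ and $V_1$ is the usual information bound. In an explicit endogenous design, this sequence increases strictly to the mean-independence variance. There the usual bound is unattainable when $s<a$, and independence gains nothing under severe ill-posedness. An estimator that does not use $a$ attains the correct bound whenever its working class contains the efficient influence function.

**MSC2020 subject classifications:** Primary 62G20, 62G08; secondary 62N02, 45G05.

**Keywords and phrases:** Accelerated failure-time models, instrumental variables, independence, one-step estimation, efficiency bounds.

## 1. Introduction

Let the logarithm $T$ of a duration satisfy

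$$T=\varphi(Z)+U, \tag{1.1}$$

where the continuous regressor $Z$ may be correlated with $U$, and let $W$ be an instrument. Most estimators of $\varphi$ use only that $E(U\mid W)$ is constant. Random assignment of $W$ usually justifies the stronger restriction $U\perp\!\!\!\perp W$. This restriction leads to a nonlinear ill-posed equation, and one would like to know what is gained by solving it.

Centorrino and Florens [6] estimate (1.1) under each restriction. By analogy with Fisher scoring, they conjecture in their Section 5 that a single move from the mean-independence estimator gives the smallest mean integrated squared error (MISE). In a parametric model, a scoring step is efficient for the parameter and for all its smooth functionals. We show that these two properties separate in (1.1).

Let $\varphi$ lie in an $\ell^1$ Fourier ball of smoothness $s$. Suppose that the design has degree of ill-posedness $a$ under both restrictions, and put $\beta=s/a$. The error density is smooth with exponential-type tails. This covers log-logistic durations and excludes log-normal ones.

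Our first target is the function $\varphi$. For $\beta<1$, uncensored data and a diagonal reference design, Theorem 4.1 gives the minimax MISE with its exact constant, and shows that one thresholded scoring step attains it. No estimator converges uniformly at the rate $n^{-1/4}$ in this range, so the usual justification of one-step methods is unavailable. The theorem establishes the scoring form of the conjecture. We make no claim about the single Landweber–Fridman iteration simulated in [6].

Our second target is a linear functional of $\varphi$. Here the design need not be diagonal, and durations may be censored by a known law that leaves a positive probability of complete follow-up. When $1/\beta$ is not an integer, Theorem 4.2 shows that the local minimax variance is $V_{\lceil1/\beta\rceil}$. The number $V_k$ is the least variance of an influence function that is insensitive to $\varphi$ up to order $k$. Linearizing the model gives only $V_1$. Theorem 4.3 gives a feasible efficient estimator under a regularity condition on the efficient influence function. Section 5 gives designs where both theorems apply and every $V_k$ is different. In them, the full information is available for the curve and unavailable for each of its Fourier coefficients.

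The reason is an invariance. Adding independent noise to $U$ preserves $U\perp\!\!\!\perp W$, and a smoothing operator can hardly distinguish a rapidly oscillating function of $Z$ from such noise. If the $j$th local moment of the oscillation varies slowly with $z$, the law of the data moves in a direction that the Fréchet derivative may miss. The smoothness ball has room for this perturbation when $(j-1)s<a$. These directions matter at the scale $n^{-1/2}$ of a functional. They are negligible at the larger scale of the integrated error.

Identification and rates under independence are studied in [5, 6, 11, 16], and Poirier [18] treats efficiency for finite-dimensional parameters. Information bounds for functionals in instrumental models are obtained from differentiable paths in [1, 7, 23]. Graham and Rotnitzky [13] show that such paths can miss scores in the linear model when the solution is unrestricted. That information bounds may be unattainable goes back to Ritov and Bickel [20] and Robins and Ritov [21]. Higher-order orthogonality is developed in [3, 4, 17, 25], and its cost at order two is studied in [12]. Our $V_k$ is the variance of a projected score of that kind. Our contribution is to prove that smoothness and ill-posedness force a particular order on every estimator of a functional, while the curve escapes this cost.

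We also borrow estimated scores from [2], thresholding from [9, 10], the balancing of worst-case bias and variance from [14], augmented censoring weights from [22], and the representation of randomization by oscillation from [26].

## 2. Identification and information

### 2.1. Framework

Let $X=(T,Z,W)$ with $Z\in[0,1]^p$. Let $e_1,e_2,\dots$ be the orthonormal basis of mean-zero functions formed by $\sqrt2\cos(2\pi\nu\cdot z)$ and $\sqrt2\sin(2\pi\nu\cdot z)$. We order it by increasing $|\nu|$, so that $i\asymp|\nu|^p$. Write $h_i=\int he_i$. For known $s,L>0$, put

$$\|h\|_{(s)}=\sum_i i^s|h_i|,\qquad \Phi=\Big\{\varphi:\int\varphi=0,\ \|\varphi\|_{(s)}\le L\Big\}.$$

The intercept is absorbed in $U$. The set $\Phi$ is compact in the supremum norm.

A *structure* is a pair $(Q,\varphi)$, where $Q$ is a law of $X$, $\varphi\in\Phi$, and $T-\varphi(Z)\perp\!\!\!\perp W$ under $Q$. Fix a reference structure $(P,\varphi_\dagger)$ and put $U=T-\varphi_\dagger(Z)$. Unmarked expectations refer to $P$. Define

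$$\mathcal N(r)=\{\text{structures }(Q,\varphi):\ Q\ll P,\ |dQ/dP-1|\le r\}.$$

The assumptions on densities below concern only $P$. Neighboring laws need not have smooth densities.

**Assumption 2.1.** *Given $W=w$, the pair $(U,Z)$ has a density $f(u,z\mid w)$ that is smooth in $u$, with $|\partial_u^jf(u,z\mid w)|\le K_jf_U(u)$ for every $j\ge0$. Moreover, $Ee^{c|U|}<\infty$ for some $c>0$.*

In particular, $f_U>0$ and $f_U(u+x)\le e^{K_1|x|}f_U(u)$. Let $\Delta(u,z,w)=f(u,z\mid w)-f(u,z)$, where $f(u,z)$ is the unconditional density. For $j\ge0$, define

$$(S_jm)(u,w)=-\frac1{f_U(u)}\int m(z)\,\partial_u^j\Delta(u,z,w)\,dz. \tag{2.1}$$

Then $\|S_jm\|_\infty\le2K_j\int|m|$. Independence gives $S_j1=0$.

**Assumption 2.2** (Smoothing). *For some $a>0$ and every $j\ge0$, $\sup_i i^a\|S_je_i\|_\infty<\infty$.*

Fix known, uniformly bounded functions $b_1,b_2,\dots$ of $W$, and put

$$\|h\|_W=\sup_l\frac{|\mathrm{Cov}(h(Z),b_l(W))|}{\log(l+1)}.$$

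**Assumption 2.3** (Completeness). *For all $i$ and all $h\in\Phi-\Phi$, $|h_i|\le Ki^a\log(i+1)\|h\|_W$.*

These are coefficientwise versions of the link conditions in [8]. Assumption 2.3 ensures that mean independence identifies $\varphi_\dagger$.

**Definition 2.1.** *The design is severely ill-posed if Assumption 2.1 holds with $K_j=K^{j+1}j!$, Assumption 2.2 holds for every $a$, and $\|h\|_W=0$ implies $h=0$ on $\Phi-\Phi$.*

We observe $O=(Y,\delta,Z,W)$, with $Y=T\wedge C$ and $\delta=\mathbb 1(T\le C)$.

**Assumption 2.4** (Censoring). *Under every structure, $C\perp\!\!\!\perp T\mid(Z,W)$, with the same known survivor function $G(t\mid z,w)=\Pr(C\ge t\mid z,w)\ge G_0>0$.*

This conditions on $(Z,W)$, whereas [6] conditions on $W$ alone. The weight $\omega=\delta/G(Y\mid Z,W)$ satisfies $E(\omega\mid X)=1$. Uncensored data correspond to $G=1$.

### 2.2. Case 1: the regression function

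**Assumption 2.5** (Diagonal design). *There is no censoring. The $b_l(W)$ are centered and orthonormal, and there are unknown functions $d_i$ such that*

$$\int e_i(z)\Delta(u,z,w)\,dz=d_i(u)b_i(w).$$

*The numbers $I_i=E(S_1e_i)^2=\int d_i'^2/f_U$ are positive, and $i^{2a}I_i\to I\in(0,\infty)$.*

Thus $I_i$ is the Fisher information for $\varphi_i$ in the linearized model. Its mean-independence counterpart is $I_i^0=(\int d_i)^2/\mathrm{Var}(U)$. Integration by parts and the Cauchy–Schwarz inequality give $I_i^0\le I_i$.

### 2.3. Case 2: a linear functional

Let $\theta(\varphi)=\int\alpha\varphi$, where $\alpha\in L^2[0,1]^p$ is known and has integral zero. In this case we always assume $\|\varphi_\dagger\|_{(s)}<L$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$, and let

$$\mathcal H=\{\psi(U,W)\in L^2(P):E(\psi\mid U)=E(\psi\mid W)=0\}.$$

For $j\ge1$, $S_j$ takes values in $\mathcal H$.

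**Definition 2.2.** *For $k\in\{1,2,\dots,\infty\}$, let $\Psi_k$ be the set of $\psi\in\mathcal H$ such that, for all $m\in L^2[0,1]^p$,*

$$\langle\psi,S_1m\rangle=\theta(m),\qquad\langle\psi,S_jm\rangle=0\quad\text{for all integers }2\le j\le k.$$

*Put $V_k=\inf\{ED(O)^2:E(D\mid X)\in\Psi_k\}$, with $\inf\emptyset=\infty$. If $V_k<\infty$, let $D_k$ be the unique minimizer.*

For smooth $\psi$ with bounded derivatives, $\langle\psi,S_jm\rangle=(-1)^{j+1}E[m(Z)\partial_u^j\psi]$. The additional constraints therefore read $E(\partial_u^j\psi\mid Z)=0$. A mean-independence moment is linear in $u$ and satisfies all of them.

## 3. Estimation

### 3.1. Framework

We have $n$ independent copies of $O$. Let $\mathbb P_n$ and $\widehat{\mathrm{Cov}}$ denote sample means and covariances. Put $\tau_n=n^{-1/2}\log n$ and

$$\Phi_n=\big\{\varphi\in\Phi:\ |\widehat{\mathrm{Cov}}(\omega Y-\varphi(Z),b_l(W))|\le\tau_n\log(l+1)\text{ for all }l\big\}. \tag{3.1}$$

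The pilot $\hat\varphi$ is any element of $\Phi_n$. It uses mean independence only. If $\Phi_n$ is empty, all estimators are set to zero. Neither procedure below uses $a$ or the error density.

### 3.2. Case 1: the regression function

Fix a sequence of compactly supported $C^1$ functions that starts with zero and is dense in $C_0(\mathbb R)$. Let $\mathcal C_n$ consist of those among its first $n$ members with $\|v\|_\infty+\|v'\|_\infty\le\log n$. Split the sample into parts of sizes $n_1,n_1,n_2$, where $n_1=\lfloor n/\log n\rfloor$.

1. Compute $\hat\varphi$ from the first part, and put $\hat U=T-\hat\varphi(Z)$.

2. On the second part, let $\hat\kappa_i(v)$ be the mean of $v'(\hat U)e_i(Z)b_i(W)$. Let $v_i$ maximize it over the $v\in\mathcal C_n$ for which the mean of $v(\hat U)^2$ is at most one. Put $\hat\kappa_i=\hat\kappa_i(v_i)$ and $\mathcal S=\{i\le n:\hat\kappa_i\ge i^s/\sqrt n\}$.

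3. On the third part, take the scoring step
$$\tilde\varphi_i=\hat\varphi_i+\hat\kappa_i^{-1}\widehat{\mathrm{Cov}}(v_i(\hat U),b_i(W)),\qquad i\in\mathcal S.$$

4. Put $\hat t=(2\log|\mathcal S|/n_2)^{1/2}$. Let $\check\varphi_i$ be $\operatorname{sign}(\tilde\varphi_i)(|\tilde\varphi_i|-\hat t/\hat\kappa_i)_+$, clipped to $[-L,L]$. The estimator is $\check\varphi=\sum_{i\in\mathcal S}\check\varphi_ie_i$.

### 3.3. Case 2: a linear functional

Fix $R>0$ and a $P$-Donsker class $\mathcal Z$, with square-integrable envelope, of functions $\zeta(O)$ satisfying $E(\zeta\mid X)=0$. The last property depends only on $G$. Without censoring, $\mathcal Z=\{0\}$.

The *working class* consists of all $\gamma=(\zeta,v_1,v_2,\dots)$, where $\zeta\in\mathcal Z$ and each $v_l$ is $R$-Lipschitz with $|v_l(0)|\le R$. Define

$$\theta_n(\gamma,\varphi)=\theta(\varphi)+\sum_l l^{-2}\,\widehat{\mathrm{Cov}}\big(\omega v_l(Y-\varphi(Z)),b_l(W)\big)+\mathbb P_n\zeta,$$

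$$D_\gamma=\sum_l l^{-2}\{\omega v_l(U)-Ev_l(U)\}\{b_l(W)-Eb_l(W)\}+\zeta.$$

Obtain $\hat D_\gamma$ by replacing $\omega v_l(U)$ with $\omega v_l(Y-\hat\varphi(Z))$ and centering both factors at their sample means. Put

$$\Omega_n(\gamma)=\sqrt n\sup_{\varphi,\varphi'\in\Phi_n}|\theta_n(\gamma,\varphi)-\theta_n(\gamma,\varphi')|.$$

Let $\hat\gamma$ minimize $\mathbb P_n\hat D_\gamma^2+\Omega_n(\gamma)$ to within $1/n$. The estimator is $\hat\theta=\theta_n(\hat\gamma,\hat\varphi)$. No order of orthogonality is chosen in advance: the penalty $\Omega_n$ enforces the order that is needed.

## 4. Rates of convergence and exact constants

### 4.1. Case 1: the regression function

Put $r_n=n^{-1/2}(\log n)^{3/4}$. Hold the reference law of $(U,Z,W)$ fixed, and let $\mathcal M_n$ be the union of the sets $\mathcal N(r_n)$ over all $\varphi_\dagger\in\Phi$. Define $\mathcal M_n^0$ in the same way, requiring only that $E_Q(T-\varphi(Z)\mid W)$ be constant. Let

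$$\rho_n^2(I)=L^{2a/(s+a)}\left(\frac{\log n}{(s+a)\,I\,n}\right)^{s/(s+a)}.$$

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and 2.5 hold, with $s<a$.*

*(i) With the infimum taken over all estimators,*
$$\inf_{\bar\varphi}\sup_{\mathcal M_n}E_Q\|\bar\varphi-\varphi\|_2^2\ \sim\ \sup_{\mathcal M_n}E_Q\|\check\varphi-\varphi\|_2^2\ \sim\ \rho_n^2(I).$$

*(ii) If $i^{2a}I_i^0\to I^0>0$, the minimax risk over $\mathcal M_n^0$ is at least $(1-o(1))\rho_n^2(I^0)$.*

Independence thus multiplies the minimax MISE by at most $(I^0/I)^{\beta/(1+\beta)}$ in the limit, and further iterations cannot improve on the first.

### 4.2. Case 2: a linear functional

Define the local minimax variance

$$\mathcal V=\lim_{c\to\infty}\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\bar\theta}\sup_{\mathcal N(M/\sqrt n)}E_Q\min\{n(\bar\theta-\theta(\varphi))^2,c\}.$$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.4 hold, and let $k\ge1$ be an integer.*

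*(i) Under Assumption 2.2, $\mathcal V\ge V_k$ if $(k-1)s<a$.*

*(ii) Under Assumption 2.3, $\mathcal V\le V_k$ if $ks>a$.*

*In particular, if both hold and $1/\beta$ is not an integer, then*
$$\mathcal V=V_{\lceil1/\beta\rceil}.$$

*(iii) If the design is severely ill-posed, then $\mathcal V=V_\infty=\lim_kV_k$.*

**Theorem 4.3.** *Let Assumptions 2.1 and 2.4 hold. Suppose either that Assumptions 2.2 and 2.3 hold, $1/\beta$ is not an integer and $k=\lceil1/\beta\rceil$, or that the design is severely ill-posed and $k=\infty$. Suppose that $V_k<\infty$ and $D_k=D_{\gamma_*}$ for some $\gamma_*$ in the working class. Then, for every $M$ and every sequence $(Q_n,\varphi_n)\in\mathcal N(M/\sqrt n)$,*

$$\sqrt n\{\hat\theta-\theta(\varphi_n)\}\rightsquigarrow N(0,V_k)\quad\text{under }Q_n,$$

*and $\mathbb P_n\hat D_{\hat\gamma}^2\to V_k$ in probability.*

**Remark 1** (Binary instruments). Theorem 4.2(i) does not use completeness. If $W\in\{0,1\}$, every element of $\mathcal H$ has the form $v(U)(W-EW)$. Suppose that only affine $v\in L^2(f_U)$ satisfy $\int v(u)\partial_u^2\Delta(u,z,1)\,du=0$ for almost all $z$. Then $\Psi_2$ is empty unless $\alpha$ is proportional to $f(z\mid1)-f(z\mid0)$. For $s<a$, every functional other than this Wald-type contrast therefore has $\mathcal V=\infty$, even if $V_1$ is finite.

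## 5. An explicit design

Let $U=\log\{B/(1-B)\}$ with $B\sim\mathrm{Beta}(\lambda_1,\lambda_2)$. This is the generalized $F$ family of duration models [19]. Let $W$ be uniform on $[0,1]^p$, take $b_l=e_l$, and suppose there is no censoring. Put

$$f(u,z\mid w)=f_U(u)\Big\{1+\sum_i\sigma_ie_i(z)e_i(w)\Big\}+c\,f_U'(u)e_1(z).$$

We take either $\sigma_i=ci^{-a}$ with $a>1$, or $\sigma_i=ce^{-i}$. The constant $c>0$ is small enough for $f$ to be positive. The regressor is endogenous, since $E(U\mid Z)=EU-ce_1(Z)$.

Let $\alpha\neq0$ be a trigonometric polynomial with integral zero, and put $q=\sum_i\alpha_ie_i/\sigma_i$. The influence function under mean independence is $(U-EU)q(W)$. Let $\pi_k(U)$ be the projection of $U$ on the centered polynomials in $B$ of degree at most $k$. The Fisher information of $f_U$ is $\mathcal I=\lambda_1\lambda_2/(\lambda_1+\lambda_2+1)$.

**Proposition 5.1.** *The first choice of $\sigma_i$ satisfies Assumptions 2.1–2.5, with $I/I^0=\mathcal I\,\mathrm{Var}(U)$. The second is severely ill-posed. In both cases, each $D_k$ is of the form $D_\gamma$ for large $R$, and*

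$$V_k=\|q\|_2^2\,E\pi_k(U)^2,\qquad V_1=\|q\|_2^2/\mathcal I,\qquad V_\infty=\|q\|_2^2\,\mathrm{Var}(U).$$

*If $\lambda_1\ne\lambda_2$, then $V_1<V_2<\cdots$. For logistic errors ($\lambda_1=\lambda_2=1$),*

$$V_k=4\|q\|_2^2\sum_{l=1}^{2\lceil k/2\rceil}\frac{(-1)^{l+1}}{l^2}.$$

With $\lambda_2=1$ we have $\mathrm{Var}(U)\ge\lambda_1^{-2}$, so $\mathcal I\,\mathrm{Var}(U)\to\infty$ as $\lambda_1\to0$. The usual information bound can thus understate the attainable variance by an arbitrarily large factor, although root-$n$ estimation remains possible.

## Appendix A

The letters $K$ and $\eta$ denote positive constants that may change from line to line. Outer probabilities are used where needed. Assumption 2.1 is in force throughout.

For measurable $h$ with $\|h\|_\infty\le3L$, define

$$\bar f_h(u)=\int f(u+h(z),z)\,dz,\qquad F_h(u,w)=-\frac1{f_U(u)}\int\Delta(u+h(z),z,w)\,dz.$$

**Lemma A.1.** *The density of $U-h(Z)$ given $W=w$ is $\bar f_h(u)-f_U(u)F_h(u,w)$, and $|\bar f_h/f_U-1|\le K\|h\|_\infty$. For every $J\ge1$ and $\psi\in\mathcal H$,*

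$$\Big\|F_h-\sum_{j=1}^J\frac{S_j(h^j)}{j!}\Big\|_\infty\le K(J)\int|h|^{J+1}, \tag{A.1}$$

$$E\psi(U-h(Z),W)=-\langle\psi,F_h\rangle. \tag{A.2}$$

*In the severely ill-posed case, the left side of (A.1) tends to zero as $J\to\infty$ if $\|h\|_\infty$ is small enough.*

*Proof.* The density follows by a change of variables. The bounds follow from Taylor's formula in $u$ and Assumption 2.1. The term of order zero vanishes because $\int\Delta\,dz=0$. If $K_j=K^{j+1}j!$, the remainder is $O((K\|h\|_\infty)^{J+1})$. In (A.2), the term with $\bar f_h$ vanishes because $\psi$ is centered in $w$. □

Let $\Pi$ be the orthogonal projection on $\mathcal H$. For centered $g$, independence gives $\Pi g=E(g\mid U,W)-E(g\mid U)-E(g\mid W)$. Let $\mathcal G_0$ be the set of bounded, centered functions $g_0(u,z,w)$ that are Lipschitz in $u$, uniformly in $(z,w)$. It is dense among the centered elements of $L^2(P)$.

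**Lemma A.2** (Restoring independence). *Let $t\to0$, $\varphi_\dagger+h_t\in\Phi$ and $\|h_t\|_\infty\to0$. Suppose that $F_{h_t}=tg_t+o(t)$, where the $g_t\in\mathcal H$ are uniformly bounded and uniformly Lipschitz in $u$. For each $g_0\in\mathcal G_0$, there are structures $(Q_t,\varphi_\dagger+h_t)$ with*

$$dQ_t/dP=1+t(g_0-\Pi g_0+g_t)+o(t).$$

*Both remainders are in the supremum norm.*

*Proof.* Put $U_t=U-h_t(Z)$ and $\lambda=E(g_0\mid U,W)-g_t$. By Lemma A.1, under $(1+tg_0)P$ the pair $(U_t,W)$ has density

$$p_t(u,w)=\bar f_{h_t}(u)\{1+t\lambda(u,w)+o(t)\}$$

with respect to $du\,dP_W$. Its marginal densities are

$$p_t^U=\bar f_{h_t}\{1+tE(\lambda\mid U=u)+o(t)\},\qquad p_t^W=1+tE(\lambda\mid W=w)+o(t).$$

Define

$$\frac{dQ_t}{dP}=(1+tg_0)\,\frac{p_t^U(U_t)\,p_t^W(W)}{p_t(U_t,W)}.$$

Under $Q_t$, the pair $(U_t,W)$ has the product density $p_t^Up_t^W$. The last factor equals $1-t(\Pi\lambda)(U_t,W)+o(t)$. By Assumption 2.1, $\Pi\lambda=\Pi g_0-g_t$ is uniformly Lipschitz in $u$, so $U_t$ may be replaced by $U$. □

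**Lemma A.3** (Oscillations). *Let Assumption 2.2 hold and $(k-1)s<a$. Let $m_1,\dots,m_k$ be trigonometric polynomials with integral zero. There are functions $h_t$ with integral zero such that, as $t\to0$, $\|h_t\|_{(s)}\to0$ and, in the supremum norm,*

$$F_{h_t}=t\sum_{j=1}^kS_jm_j+o(t),\qquad S_jh_t=tS_jm_1+o(t)\quad(j=0,1).$$

*If $\Psi_1\neq\emptyset$, then also $\theta(h_t)=t\theta(m_1)+o(t)$.*

*Proof.* For $k=1$, take $h_t=tm_1$. For $k\ge2$, choose $\epsilon\in(0,1)$ and $s'>s$ with $(k-1+\epsilon)s'<a$. Put $A=|t|^{1/(k+\epsilon)}$, and take an integer $N$ with $N^p\asymp A^{-1/s'}$. Then

$$AN^{ps}\to0,\qquad AN^{-pa}=o(t),\qquad A^{k+1}=o(t),\qquad tA^{-k}\to0. \tag{A.3}$$

For $c\in\mathbb R^{k-1}$, let

$$H_c(y)=\sum_{l=1}^{k-1}c_l\cos(2\pi ly),\qquad\mu_j(c)=\int_0^1H_c(y)^j\,dy.$$

At $c^0=(1,0,\dots,0)$,

$$\frac{\partial\mu_j}{\partial c_l}=j\int_0^1\cos^{j-1}(2\pi y)\cos(2\pi ly)\,dy.$$

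This is zero for $l>j-1$ and nonzero for $l=j-1$. The Jacobian of $(\mu_2,\dots,\mu_k)$ is therefore triangular and invertible. By the inverse function theorem and (A.3), the equations

$$\mu_j(c(z))=\mu_j(c^0)+j!\,tA^{-j}m_j(z),\qquad2\le j\le k,$$

have a smooth periodic solution $c(z)$ for small $t$. Each of its derivatives is bounded uniformly in $t$.

Put $\chi(z)=AH_{c(z)}(Nz_1)$ and $h_t=tm_1+\chi-\int\chi$. For $1\le j\le k$, the function $\chi^j-A^j\mu_j(c(z))$ is $A^j$ times a sum of boundedly many terms

$$x(z)=v(z)\cos(2\pi lNz_1),\qquad1\le l\le k^2.$$

Here $\mu_1=0$, and $v$ is periodic with each derivative bounded uniformly in $t$. The Fourier coefficients of $v$ decay faster than any power. Hence

$$\|x\|_{(s)}=O(N^{ps}),\qquad\Big|\int x\Big|+\sum_i i^{-a}|x_i|=O(N^{-pa}).$$

With (A.3) and Assumption 2.2, this gives $\|h_t\|_{(s)}\to0$, the claims on $S_0h_t$ and $S_1h_t$, and $\|h_t-\chi\|_\infty=O(t)$.

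For $2\le j\le k$, we have $\|h_t^j-\chi^j\|_\infty=O(tA)$. Since $S_j1=0$, the constant $A^j\mu_j(c^0)$ drops out, and

$$S_j(h_t^j)=j!\,tS_jm_j+o(t).$$

Now apply (A.1) with $J=k$. Finally, $\theta(h_t)=\langle\psi,S_1h_t\rangle$ for any $\psi\in\Psi_1$. □

**Lemma A.4** (Interpolation). *(i) Let Assumption 2.3 hold, $h\in\Phi-\Phi$ and $\|h\|_W\le\tau\le1$. Then $\|h\|_\infty\le K\tau^\eta$. If $ks>a$, then $\int|h|^{k+1}\le K\tau^{1+\eta}$. If $s<a$, then $\|h\|_2^2\le K(a')\tau^{2s/(s+a')}$ for every $a'>a$.*

*(ii) Let $\psi\in\Psi_k$. Suppose either that Assumption 2.3 holds and $a/s<k<\infty$, or that the design is severely ill-posed and $k=\infty$. Uniformly over $h\in\Phi-\Phi$ with $\|h\|_W\le2\tau_n$,*

$$\|h\|_\infty\to0,\qquad\langle\psi,F_h\rangle=\theta(h)+o(n^{-1/2}).$$

*Proof.* (i) For $a'>a$, we have $|h_i|\le K\tau i^{a'}$. For $0\le\sigma<s$, a suitable choice of $J$ gives

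$$\sum_i i^\sigma|h_i|\le K\tau J^{a'+\sigma+1}+2LJ^{\sigma-s}\le K\tau^\eta.$$

The case $\sigma=0$ is the first claim.

The Hausdorff–Young–Riesz inequality [27, Chapter XII] states that $\|h\|_r\le K\|(h_i)\|_{\ell^{r/(r-1)}}$ for $r\ge2$ and any uniformly bounded orthonormal system. Taking $a'<ks$, we obtain

$$\int|h|^{k+1}\le K\Big(\sum_i|h_i|^{1+1/k}\Big)^k\le K\tau\Big(\sum_i i^{a'/k}|h_i|\Big)^k\le K\tau^{1+\eta}.$$

The third claim follows from $\sum_ih_i^2\le2L\sup_i\min\{K\tau i^{a'-s},2Li^{-2s}\}$.

(ii) For finite $k$, combine (i), (A.1) and Definition 2.2. In the severe case, $\|h\|_\infty\to0$ by compactness of $\Phi-\Phi$ and continuity of $\|\cdot\|_W$. The series in (A.1) then converges, and $\langle\psi,F_h\rangle=\theta(h)$ exactly. □

**Lemma A.5** (The pilot). *Let Assumption 2.4 hold. Every $(Q,\varphi)\in\mathcal N(r_n)$ satisfies $\|\varphi-\varphi_\dagger\|_W\le Kr_n$. With $Q$-probability $1-O(n^{-4})$,*

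$$\{\varphi'\in\Phi:\|\varphi'-\varphi_\dagger\|_W\le\tau_n/2\}\subset\Phi_n\subset\{\varphi'\in\Phi:\|\varphi'-\varphi_\dagger\|_W\le2\tau_n\}.$$

*The constants are uniform in $(Q,\varphi)$ and in $\varphi_\dagger\in\Phi$.*

*Proof.* For $\varphi'\in\Phi$, uniformly in $l$,

$$\mathrm{Cov}_Q(T-\varphi'(Z),b_l)=-\mathrm{Cov}((\varphi'-\varphi_\dagger)(Z),b_l)+O(r_n).$$

The left side vanishes at $\varphi'=\varphi$, which proves the first claim.

The variables $\omega Y$, $\omega Yb_l$, $b_l$, $e_i$ and $e_ib_l$ have a uniformly bounded exponential moment under $Q$. Apply Bernstein's inequality at probability level $n^{-4}(i+1)^{-2}(l+1)^{-2}$, and take a union bound. All their sample means then lie within $Kr_n\log(i+1)\log(l+1)$ of their expectations. Since $\sum_i|\varphi'_i|\log(i+1)\le K$, the covariances in (3.1) lie within $Kr_n\log(l+1)$ of their values under $Q$. The result follows from $r_n=o(\tau_n)$. □

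### Proof of Theorem 4.1

Write $\rho_n=\rho_n(I)$, $m_n=n^{1/(2s+2a)}$ and $\varsigma_n^2=\log n/\{(s+a)In\}$. Note that $m_n^{-2s}=m_n^{2a}/n=o(\rho_n^2)$. Bessel's inequality in (2.1) gives $\sum_iI_i<\infty$. Hence $a>1/2$ and $m_n=o(n)$.

In Steps 1–3, all bounds are uniform over $\mathcal M_n$. The loss of $\check\varphi$ is $O(n)$, so events of probability $O(n^{-3})$ may be discarded.

*Step 1: the estimated scores.* Put $h=\hat\varphi-\varphi_\dagger$ and $\tilde h=\varphi-\varphi_\dagger$. Apply Lemma A.5 with sample size $n_1$, and then Lemma A.4. Both functions have supremum norm at most $n^{-\eta}$ and $L^2$ norm at most $\rho_nn^{o(1)}$.

Assumptions 2.2 and 2.5 give $|d_i^{(j)}|\le K(j)i^{-a}f_U$ and $E[b_i(W)\Delta(u,z,W)]=d_i(u)e_i(z)$. For $v\in\mathcal C_n$, put

$$\Lambda_{i,v}(x)=\int v(u)d_i(u+x)\,du,\qquad\kappa_i(v)=-\Lambda_{i,v}'(0)=-\int vd_i'.$$

Each derivative of $\Lambda_{i,v}$ is $O(i^{-a}\log n)$ on $[-1,1]$. Treating $h$ as fixed,

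$$E[v(U-h(Z))b_i]=\int e_i\,\Lambda_{i,v}(h),\qquad E[v'(U-h(Z))e_i(Z)b_i]=-\int e_i^2\,\Lambda_{i,v}'(h). \tag{A.4}$$

Use Hoeffding's inequality, a union bound and $|dQ/dP-1|\le r_n$. For all $i\le n$ and $v\in\mathcal C_n$, we obtain

$$|\hat\kappa_i(v)-\kappa_i(v)|\le i^{-a}n^{-\eta}+n^{-1/2+o(1)}. \tag{A.5}$$

Likewise, the second-part mean of $v(\hat U)^2$ is within $n^{-\eta}$ of $Ev(U)^2$. Hence $Ev_i(U)^2\le1+n^{-\eta}$, and $\kappa_i(v_i)\le(1+n^{-\eta})\sqrt{I_i}$ by the Cauchy–Schwarz inequality.

For the reverse inequality, consider the unit vectors $-d_i'/(f_U\sqrt{I_i})$ of $L^2(f_U)$. They are uniformly bounded and uniformly Lipschitz, so they form a relatively compact set. Given $\epsilon>0$, finitely many candidates $v$ of norm less than one approximate all of them within $\epsilon$. These candidates are feasible for large $n$, and for each $i$ one of them has $\kappa_i(v)\ge(1-\epsilon)\sqrt{I_i}$.

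Together with (A.5), these bounds give $\{i\le m_n/K\}\subset\mathcal S\subset\{i\le Km_n\}$. They also give, uniformly on $\mathcal S$,

$$\hat\kappa_i\sim\sqrt{I_i},\qquad|\kappa_i(v_i)/\hat\kappa_i-1|\le n^{-\eta}. \tag{A.6}$$

*Step 2: the nonlinear bias.* Condition on the first two parts of the sample, and write $\Lambda_i=\Lambda_{i,v_i}$. Under $Q$, the variable $U-\tilde h(Z)$ is independent of $W$. By (A.4),

$$\begin{aligned}\mathrm{Cov}_Q(v_i(\hat U),b_i)&=\mathrm{Cov}_Q\big(v_i(U-h(Z))-v_i(U-\tilde h(Z)),b_i\big)\\&=\int e_i\{\Lambda_i(h)-\Lambda_i(\tilde h)\}+O(n^{-1/2-\eta}).\end{aligned}$$

We may therefore write $\tilde\varphi_i=\varphi_i+B_i+\xi_i/\hat\kappa_i$, where

$$B_i=h_i-\tilde h_i+\hat\kappa_i^{-1}\int e_i\{\Lambda_i(h)-\Lambda_i(\tilde h)\}.$$

Here $\xi_i$ is the sampling error of the covariance plus $O(n^{-1/2-\eta})$. Expand $\Lambda_i$ to a large fixed order $J$ and use (A.6):

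$$|B_i|\le n^{-\eta}|h_i-\tilde h_i|+K\log n\sum_{j=2}^J\{|(h^j)_i|+|(\tilde h^j)_i|\}+n^{-1}.$$

Bessel's inequality and $\|h^j\|_2\le\|h\|_\infty^{j-1}\|h\|_2$ give $\sum_{\mathcal S}B_i^2=o(\rho_n^2)$.

*Step 3: thresholding.* Outside an event of probability $O(n^{-3})$, we have $|\xi_i|\le\bar\xi_i=|\xi_i^0|+n^{-1/2-\eta}$ for all $i\in\mathcal S$. Here $\xi_i^0$ is the centered sample mean of $(v_i(\hat U)-E_Qv_i(\hat U))(b_i-E_Qb_i)$. The omitted product of two centered means is at most $n^{-1+o(1)}$.

The summands of $\xi_i^0$ are $O(\log n)$. Their variance is at most $1+n^{-\eta}$, because $U\perp\!\!\!\perp W$ under $P$. Bernstein's inequality gives

$$Q(\bar\xi_i>x)\le Ke^{-n_2x^2/2}\qquad\text{for }0\le x\le\tau_n.$$

Since $\bar\xi_i=O(\log n)$, integration yields

$$E_Q\bar\xi_i^2\le K/n=o(\hat t^2),\qquad E_Q(\bar\xi_i-\hat t)_+^2\le K/(n|\mathcal S|).$$

Soft thresholding of $x+y$ at level $\lambda$ misses $x$ by at most $\min\{|x|+(|y|-\lambda)_+,\lambda+|y|\}$. The thresholding map is 1-Lipschitz, and clipping cannot increase the error. Moreover, $\sum_{i\notin\mathcal S}\varphi_i^2\le Km_n^{-2s}$. Minkowski's inequality now gives

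$$E_Q\|\check\varphi-\varphi\|_2^2\le(1+o(1))\sum_i\min\{\varphi_i^2,\varsigma_n^2I/I_i\}+o(\rho_n^2).$$

Any fixed number of terms contributes $o(\rho_n^2)$, so $I/I_i$ may be replaced by $i^{2a}$. Finally,

$$\sum_i\min\{\varphi_i^2,\varsigma_n^2i^{2a}\}\le L\sup_i\min\{Li^{-2s},\varsigma_ni^{a-s}\}\le\rho_n^2.$$

The last step bounds the minimum by the geometric mean with weights $(a-s)/(a+s)$ and $2s/(a+s)$.

*Step 4: the lower bound.* Take $\varphi_\dagger=0$ and fix $\epsilon\in(0,1)$. Put $m=(L/\varsigma_n)^{1/(s+a)}$, so that $\rho_n=Lm^{-s}=\varsigma_nm^a$. Let

$$A=(1-\epsilon)\rho_n,\qquad\mathcal J=\{i:m\le i\le(1-\epsilon)^{-1/s}m\}.$$

Then $Ae_i\in\Phi$ for $i\in\mathcal J$, and $\log|\mathcal J|\sim n\varsigma_n^2I/2$.

Each power $e_i^j$ is a constant plus a bounded combination of basis functions whose frequencies are nonzero multiples of that of $e_i$. By Assumption 2.2 and (A.1) with large $J$,

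$$F_{Ae_i}=AS_1e_i+o(\varsigma_n).$$

Apply Lemma A.2 with $t=Ai^{-a}$, $g_t=i^aS_1e_i$ and $g_0=0$. It gives structures $(Q_i,Ae_i)\in\mathcal N(r_n)$ with $dQ_i/dP=1+AS_1e_i+o(\varsigma_n)$, uniformly over $\mathcal J$.

Under $Q_i^n$, the log likelihood ratio has variance $O(\log n)$ and mean

$$(1+o(1))\,nA^2I_i/2\le(1+o(1))(1-\epsilon)^2\log|\mathcal J|.$$

By Chebyshev's inequality, $dQ_i^n/dP^n\le|\mathcal J|^{1-\epsilon}$ with $Q_i^n$-probability tending to one, uniformly in $i$.

For any estimator, let $\mathcal E_i=\{\|\bar\varphi-Ae_i\|_2^2\le(1-\epsilon)A^2\}$. The average squared distance from any point to $r$ of the vectors $Ae_i$ is at least $A^2(1-1/r)$. At most $1/\epsilon$ of these events can therefore occur together, and

$$\frac1{|\mathcal J|}\sum_iQ_i^n(\mathcal E_i)\le o(1)+|\mathcal J|^{-\epsilon}\sum_iP^n(\mathcal E_i)\to0.$$

The maximal risk is at least $(1-o(1))(1-\epsilon)^3\rho_n^2$. Letting $\epsilon\to0$ proves (i).

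For (ii), take a bounded centered $v(U)$ with $E[Uv(U)]=1$, and define

$$\frac{dQ_i}{dP}=1+\frac{A\,v(U)\,b_i(W)\int d_i}{1-A\,E[e_i(Z)v(U)\mid W]}.$$

Since $E(e_i(Z)\mid W)-Ee_i(Z)=b_i(W)\int d_i$, the conditional mean $E_{Q_i}(T-Ae_i(Z)\mid W)$ is constant. Step 4 applies with $I$ replaced by $I^0\,\mathrm{Var}(U)\,Ev(U)^2$. By truncating $U$, we can make $\mathrm{Var}(U)\,Ev(U)^2$ arbitrarily close to one. □

### Proof of Theorem 4.2

*Step 1: a dual formula.* Put $\Gamma g=E(g\mid O)$. Let $\mathcal G_k$ be the linear space of finite sums

$$g=g_0-\Pi g_0+\sum_{1\le j\le k}S_jm_j,$$

where $g_0\in\mathcal G_0$ and the $m_j$ are trigonometric polynomials with integral zero. We claim that, with $0/0=0$,

$$V_k=\sup_{g_0,(m_j)}\frac{\theta(m_1)^2}{E(\Gamma g)^2}, \tag{A.7}$$

and that $D_k$ lies in the closure of $\Gamma\mathcal G_k$ when $V_k<\infty$.

If $E(D\mid X)\in\Psi_k$, then $E[D\,\Gamma g]=\theta(m_1)$. Hence $ED^2$ is at least the supremum.

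Conversely, suppose that the supremum is finite. The map $\Gamma g\mapsto\theta(m_1)$ is then well defined and bounded. Its Riesz representer $D$ lies in the closure of $\Gamma\mathcal G_k$, and $ED^2$ equals the supremum. The function $\psi=E(D\mid X)$ is centered and orthogonal to every $g_0-\Pi g_0$, so it belongs to $\mathcal H$. It satisfies the constraints of Definition 2.2 for trigonometric polynomials, and by continuity for all $m$. This proves the claim. Formula (A.7) also shows that $V_k\uparrow V_\infty$.

*Step 2: the lower bound.* We use the Hájek–Le Cam theorem [15, Section 6.6] in the following form. Suppose that a one-parameter family is differentiable in quadratic mean at zero with information $\iota>0$, and that the target has derivative $\dot\theta$ there. Then the limit defining $\mathcal V$, taken over $|t|\le M/\sqrt n$, is at least $\dot\theta^2/\iota$.

Suppose first that $\Psi_1\ne\emptyset$, and take $g\in\mathcal G_k$. Lemmas A.2 and A.3 give structures $(Q_t,\varphi_\dagger+h_t)\in\mathcal N(K|t|)$, with $Q_0=P$ and $h_0=0$. The law of $O$ has density ratio $1+t\Gamma g+o(t)$ uniformly, and the target is $\theta(\varphi_\dagger)+t\theta(m_1)+o(t)$. Thus $\mathcal V\ge\theta(m_1)^2/E(\Gamma g)^2$ whenever $\Gamma g\ne0$.

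If $\Gamma g=0$, add to $g_0$ a small multiple of a nonzero element of $\mathcal G_0$ that depends only on $u$. The information becomes positive and arbitrarily small, since $E(\Gamma g)^2\ge G_0Eg^2$ for every $g$. Now (A.7) proves (i).

If $\Psi_1=\emptyset$, the same argument with $h_t=tm_1$ gives $\mathcal V\ge V_1=\infty$. In the severe case, (i) holds for every $k$, so $\mathcal V\ge V_\infty$.

*Step 3: the upper bound.* Let $k$ be as in (ii), or $k=\infty$ in the severe case. Assume $V_k<\infty$ and put $\psi=E(D_k\mid X)$. Take any $(Q_n,\varphi_n)\in\mathcal N(M/\sqrt n)$, and write $h=\varphi_n-\varphi_\dagger$ and $U_n=U-h(Z)$. Lemmas A.4 and A.5 and (A.2) give $\|h\|_\infty\to0$ and

$$E\psi(U_n,W)=-\theta(h)+o(n^{-1/2}).$$

The law of $(U_n,W)$ has a uniformly bounded density relative to that of $(U,W)$. Approximating $\psi$ in $L^1$ by functions Lipschitz in $u$ therefore shows that $E|\psi(U_n,W)-\psi(U,W)|\to0$. Since $|dQ_n/dP-1|\le M/\sqrt n$, it follows that

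$$E_{Q_n}\psi(U_n,W)=-\theta(h)+E_{Q_n}\psi(U,W)+o(n^{-1/2}).$$

Let $p^U$ and $p^W$ be the marginal densities of $U_n$ and $W$ under $Q_n$, relative to $du$ and $P_W$. These variables are independent under $Q_n$, and $\psi\in\mathcal H$. The left side therefore equals

$$\iint\psi\,(p^U-f_U)(p^W-1)\,du\,dP_W.$$

This is $o(n^{-1/2})$, because $p^U/f_U\to1$ uniformly and $|p^W-1|\le M/\sqrt n$. We conclude that

$$\theta(\varphi_n)-\theta(\varphi_\dagger)=E_{Q_n}D_k+o(n^{-1/2}). \tag{A.8}$$

By (A.8) and the Lindeberg theorem, $\sqrt n\{\theta(\varphi_\dagger)+\mathbb P_nD_k-\theta(\varphi_n)\}\rightsquigarrow N(0,V_k)$ under $Q_n$. The sequence was arbitrary, so $\mathcal V\le V_k$. □

### Proof of Theorem 4.3

We first work under $P$.

*Step 1: a uniform expansion.* We use three results from [24].

- If a class has covering numbers $O(\epsilon^{-r})$, its closed convex hull has entropy $O(\epsilon^{-2r/(r+2)})$ (Theorem 2.6.9).
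- A pointwise measurable class with a square-integrable envelope and a finite uniform entropy integral is Donsker. The expected supremum of its empirical process is bounded in terms of these two quantities (Theorems 2.5.2 and 2.14.1).
- The squares of a Donsker class with a square-integrable envelope obey the uniform law of large numbers (Lemma 2.10.14).

The set $\Phi$ is the closed convex hull of $\{\pm Li^{-s}e_i\}$, so its uniform $L^2$ entropy is $O(\epsilon^{-2/(1+2s)})$. The admissible functions $v$ have entropy $O(\epsilon^{-4/3})$ for the norm $\sup_u|v(u)|/(1+u^4)$, since it suffices to approximate them on $|u|\le K\epsilon^{-1/3}$. Hence the classes $\{\omega v(Y-\varphi(Z))b(W)\}$, indexed by $(v,\varphi)$, are Donsker with envelope $K(1+\delta Y^4)$. Their expected suprema are bounded uniformly over $b$ with $|b|\le K$.

Put $\psi_\gamma=E(D_\gamma\mid X)\in\mathcal H$. By Lemmas A.4 and A.5, $\Phi_n$ contains $\varphi_\dagger$ with probability tending to one and shrinks to it in the supremum norm. Apply asymptotic equicontinuity to each covariance in $\theta_n$, and use (A.2). The terms with $l>J$ contribute at most $K/(J\sqrt n)$ to the expected remainder. Thus, uniformly in $\gamma$ and $\varphi_\dagger+h\in\Phi_n$,

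$$\theta_n(\gamma,\varphi_\dagger+h)=\theta(\varphi_\dagger)+\mathbb P_nD_\gamma+\theta(h)-\langle\psi_\gamma,F_h\rangle+o_P(n^{-1/2}). \tag{A.9}$$

The same truncation shows that $\{D_\gamma\}$ is Donsker. Also, $|\hat D_\gamma-D_\gamma|\le o_P(1)(1+\delta|Y|)$ uniformly in $\gamma$. Therefore $\sup_\gamma|\mathbb P_n\hat D_\gamma^2-ED_\gamma^2|=o_P(1)$.

By (A.9) and Lemma A.4(ii), $\Omega_n(\gamma_*)=o_P(1)$. The definition of $\hat\gamma$ then gives, with the norm of $L^2(P)$,

$$\|D_{\hat\gamma}\|^2+\Omega_n(\hat\gamma)\le V_k+o_P(1). \tag{A.10}$$

*Step 2: the penalty enforces orthogonality.* Fix $g\in\mathcal G_k$, and take the corresponding $h_t$ of Lemma A.3 at $t=r_n$. Since $\|h_t\|_W\le K\|S_0h_t\|_\infty=O(r_n)$, Lemma A.5 puts $\varphi_\dagger+h_t$ in $\Phi_n$ with probability tending to one. Comparing (A.9) at $h_t$ and at zero gives

$$\Omega_n(\hat\gamma)\ge\sqrt n\,r_n\big\{|\theta(m_1)-\langle D_{\hat\gamma},\Gamma g\rangle|-o_P(1)\big\}.$$

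The left side is $O_P(1)$ by (A.10), and $\sqrt n\,r_n\to\infty$. Hence $\langle D_{\hat\gamma}-D_k,\Gamma g\rangle=o_P(1)$.

The $D_\gamma$ are bounded in $L^2(P)$, and $D_k$ lies in the closure of $\Gamma\mathcal G_k$. It follows that $\langle D_{\hat\gamma},D_k\rangle=V_k+o_P(1)$. Inserting this in (A.10) yields

$$\|D_{\hat\gamma}-D_k\|^2+\Omega_n(\hat\gamma)=o_P(1).$$

*Step 3: conclusion.* By the last display, (A.9) and equicontinuity,

$$\hat\theta=\theta_n(\hat\gamma,\varphi_\dagger)+o_P(n^{-1/2})=\theta(\varphi_\dagger)+\mathbb P_nD_k+o_P(n^{-1/2}),$$

and $\mathbb P_n\hat D_{\hat\gamma}^2=V_k+o_P(1)$. Since $E(dQ_n^n/dP^n)^2\le e^{M^2}$, both statements also hold under $Q_n$. Equation (A.8) and the Lindeberg theorem complete the proof. □

### Proof of Proposition 5.1

The density $f_U(u)\propto e^{\lambda_1u}(1+e^u)^{-\lambda_1-\lambda_2}$ is holomorphic and bounded by $Kf_U(u)$ on the unit disc around each real $u$. Cauchy's estimates give Assumption 2.1 with $K_j=K^{j+1}j!$. With $s_j=f_U^{(j)}/f_U$, we have

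$$d_i=\sigma_if_U,\qquad S_je_i=-\sigma_is_j(u)e_i(w),\qquad\mathrm{Cov}(h(Z),e_i(W))=\sigma_ih_i.$$

The other assumptions and the value of $I/I^0$ follow.

Integration by parts shows that $(U-EU)q(W)\in\Psi_\infty$. Hence $D_k$ is its projection on the closed span of the functions $s_j(U)e_i(W)$ with $1\le j\le k$. In the variable $x=e^u/(1+e^u)$,

$$s_{j+1}=x(1-x)\,\frac{ds_j}{dx}+\{\lambda_1-(\lambda_1+\lambda_2)x\}s_j.$$

Thus, for $j\ge1$, $s_j$ is a centered polynomial of exact degree $j$, and $D_k=\pi_k(U)q(W)$. Polynomials are dense in $L^2$ of the Beta law, so $D_\infty=(U-EU)q(W)$. These functions are Lipschitz in $u$ and involve finitely many $b_l$. They are therefore of the form $D_\gamma$ for large $R$. The value of $V_1$ follows from $E[Us_1]=-1$ and $Es_1^2=\mathcal I$.

Let $w$ be the Beta density, and let $p_l=w^{-1}\{x^l(1-x)^lw\}^{(l)}$ be its orthogonal polynomial of degree $l$. Integrating by parts $l$ times,

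$$E[Up_l(B)]=(l-1)!\,\{(-1)^lEB^l-E(1-B)^l\}.$$

If $\lambda_1\ne\lambda_2$, this is nonzero for every $l\ge1$, so $V_k$ increases strictly. If $\lambda_1=\lambda_2=1$, it vanishes for even $l$, and $Ep_l(B)^2=(l!)^2/(2l+1)$. Each odd $l$ then contributes $4\{l^{-2}-(l+1)^{-2}\}$ to $E\pi_k(U)^2$. □
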